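# A GLOBAL CONVERGENCE THEORY FOR THE MINOS ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration underlying the package MINOS minimizes an augmented Lagrangian subject to linearized constraints and accepts each subproblem solution in full. It has been an open question whether a large penalty parameter $\rho$ makes this iteration converge from arbitrary starting points. We show that it does not: on a convex program in two variables, it cycles for every choice of penalty parameters. We then show that the answer changes when the multipliers are bounded by putting the constraints in elastic form. For almost every linear perturbation of a twice-continuously differentiable problem with finite bounds, and every sufficiently large *fixed* $\rho$, the iterates converge from every starting point, ultimately quadratically, to a stationary point of the $\ell_1$ penalty function. The subproblem solutions must satisfy a Cauchy decrease condition, but no step is shortened or rejected. Accuracy $\epsilon$ is reached within $O(\rho^{1/3}+\log\log(1/\epsilon))$ subproblems, and the exponent $1/3$ is sharp. Without elastic variables, we prove convergence to a KKT point from a neighborhood of the feasible set that is independent of $\rho$. This holds for initial multipliers that are small relative to $\rho$ and convex or concave constraint functions, under a constraint qualification and a nondegeneracy condition. The proofs use a primal-dual augmented Lagrangian that the iteration itself never evaluates.

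**Key words.** Nonlinear programming, linearly constrained Lagrangian methods, MINOS, primal-dual augmented Lagrangian, global convergence, iteration complexity.

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction

Our subject is the behavior, far from a solution, of the linearly constrained Lagrangian (LCL) method for the problem

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x)\quad\text{subject to}\quad c(x)=0,\quad l\le x\le u.$$

The functions $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous second derivatives, and the bounds $l<u$ are finite. Inequality constraints are included through slack variables.

In 1972, Robinson [13] and Rosen and Kreuser [15] proposed minimizing a sequence of Lagrangians subject to the linearized constraints. Robinson proved local quadratic convergence (see Izmailov and Solodov [10] for the modern local theory). To help convergence from poor starting points, Murtagh and Saunders [11] added a quadratic penalty term to the objective. The resulting iteration is the basis of MINOS.

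Globally convergent LCL methods have been obtained by adding a second mechanism to this iteration. Rosen [14] and Van der Hoek [17] precede it by the minimization of a penalty function, and Best, Bräuninger, Ritter and Robinson [2] return to that phase whenever progress fails. Friedlander and Saunders [7] make the linearized constraints elastic. When a step does not reduce the infeasibility enough, they discard it, increase the penalty parameter and decrease the elastic weight, so that their method approaches a bound-constrained Lagrangian method. Gill and Robinson [9] give a primal-dual version of this algorithm. These results do not explain what the penalty term accomplishes by itself. Friedlander and Saunders note the lack of a theory for this term, and Gill and Robinson [9, Section 5] record the convergence of the MINOS iteration from arbitrary starting points as an open question. We know of no later resolution.

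In this paper we give the following answer. All the positive results assume that the subproblem solutions satisfy a Cauchy decrease condition.

1. *The penalty term alone is not sufficient.* The iteration can cycle on a nondegenerate convex program, from an open set of starting points and for every sequence of penalty parameters (Theorem 6.1).

2. *It is sufficient near the feasible set.* Assume the Mangasarian-Fromovitz constraint qualification (MFCQ), a nondegeneracy condition on the KKT points, and a growth condition on the multipliers. The last of these holds if each $c_i$ is convex or concave. Then every large fixed $\rho$ gives convergence of the whole sequence, ultimately quadratic, whenever $\|c(x_0)\|$ and $\|y_0\|/\rho$ are below a threshold independent of $\rho$ (Theorem 4.1). The starting point need not be near a solution.

3. *With bounded multipliers, the starting point is arbitrary.* The elastic form of any problem satisfies MFCQ and the growth condition, and it is nondegenerate for almost every linear perturbation of the data. The limit is then a stationary point of the $\ell_1$ penalty function. It is a KKT point of (NP) if an extended MFCQ holds and the elastic weight is large (Theorem 5.1).

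4. *Degenerate problems may require $\rho_k\to\infty$.* In the setting of item 2 without nondegeneracy, some limit point is a KKT point if $\rho_k\to\infty$, $\rho_k\le\rho_{k+1}\le2\rho_k$ and $\sum\rho_k^{-1/3}=\infty$. Under a curvature condition, which one redundant constraint enforces, the whole sequence converges for analytic data and $\rho_k\sim k^3$ (Theorem 4.2). Under that condition and linear independence of the active constraints, a fixed $\rho$ of order $\epsilon^{-1/2}$ gives a KKT residual $\epsilon$ within $O(\epsilon^{-3/2})$ subproblems (Theorem 4.3).

On the linearized constraints, $c$ is of second order in the step, so the penalty term acts as a quartic regularization. However, this regularization vanishes along directions in which the constraints are flat, so the steps may be long and the multipliers large. Our main tool is the primal-dual augmented Lagrangian of [9], which measures the objective, the infeasibility and the multipliers together. We show that a MINOS step decreases this function, up to an error $O(1/\rho)$.

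The results concern the mathematical iteration. The MINOS code also contains heuristics, such as early termination of subproblems, that we do not model. All counts refer to subproblems rather than function evaluations.

Section 2 defines the iteration, and Section 3 establishes the descent property. Sections 4 and 5 treat nearly feasible and arbitrary starting points, respectively. Section 6 contains the counterexamples.

### 1.1. Notation and Terminology

Norms without a subscript are two-norms. We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, $\mathcal L(x,y)=f(x)-y^Tc(x)$ for the Lagrangian, and $H(x,y)$ for its Hessian in $x$. The box $[l,u]$ is denoted by $X$ and its normal cone by $N_X(x)$. The scalar $L$ is a Lipschitz constant for $g$ and $J$ on $X$. For $x\in X$, define

$$X(x)=\{x'\in X: c(x)+J(x)(x'-x)=0\},$$

$$r(x,y)=\|c(x)\|+\operatorname{dist}\big(0,\;g(x)-J(x)^Ty+N_X(x)\big).$$

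The residual $r$ is lower semicontinuous, and its zeros are the *KKT pairs*. A variable is *free* if it lies strictly between its bounds. The linear independence constraint qualification (LICQ) holds at $x$ if the columns of $J(x)$ belonging to the free variables have rank $m$.

A subscript $k$ indicates evaluation at $(x_k,y_k)$, and $s_k=\|x_{k+1}-x_k\|$. The symbol $C$ denotes a positive constant that may change from line to line. Such constants, and the thresholds implied by the phrase "$\rho$ is large", depend only on the problem and on the constant $\beta$ of (2.3). They do not depend on $k$, the penalty parameters or the starting point.

## 2. The MINOS Iteration

Given $x_k\in X$, $y_k$ and $\rho_k\ge0$, the subproblem is

$$\underset{x\in X(x_k)}{\text{minimize}}\;\;F_k(x)=f(x)-y_k^Tc(x)+\tfrac12\rho_k\|c(x)\|^2. \tag{2.1}$$

On $X(x_k)$, the function $c$ equals its departure from linearity, $d_k(x)=c(x)-c_k-J_k(x-x_k)$. Murtagh and Saunders write the objective in terms of $d_k$ and take $y_{k+1}$ to be the multiplier vector of the linearized constraints. Thus $x_{k+1}\in X(x_k)$ and

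$$0\in g_{k+1}-(J_{k+1}-J_k)^T\pi_k-J_k^Ty_{k+1}+N_X(x_{k+1}),\qquad \pi_k=y_k-\rho_kc_{k+1}. \tag{2.2}$$

A nonconvex subproblem may have many stationary points, including maximizers. Local analyses select the one nearest to $x_k$. We require instead a Cauchy decrease condition, of the kind used in trust-region methods [4]. For a fixed $\beta\ge\max(L/2,L^2/8)$, the condition is

$$F_k(x_{k+1})\le f_k+g_k^Tp+\beta\big((1+\|y_k\|)\|p\|^2+\rho_k\|p\|^4\big)\quad\text{whenever } x_k+p\in X(x_k). \tag{2.3}$$

As $\|c(x_k+p)\|\le\frac12L\|p\|^2$, the right-hand side is at least $F_k(x_k+p)$. Hence every global minimizer satisfies (2.3), and the condition is automatic for a convex subproblem.

Global minimization is not needed, however. The right-hand side of (2.3) is minimized at the projection of $x_k-tg_k$ onto $X(x_k)$ for some $t>0$. Therefore any descent method started at the best point of this projected-gradient path satisfies (2.3), without knowledge of $\beta$.

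---

**Algorithm 2.1.** The MINOS iteration

INPUT: $x_0\in X$, $y_0$, and penalty parameters $\{\rho_k\}$

**for** $k=0,1,2,\dots$ **do**

  Find $x_{k+1}\in X(x_k)$ and $y_{k+1}$ satisfying (2.2) and (2.3);

**end for**

---

By (2.2), the set $g_{k+1}-J_{k+1}^Ty_{k+1}+N_X(x_{k+1})$ contains $(J_{k+1}-J_k)^T(\pi_k-y_{k+1})$. It follows that

$$\|c_{k+1}\|\le\tfrac12Ls_k^2,\qquad r_{k+1}\le Ls_k\big(s_k+\|y_{k+1}-y_k\|+\rho_k\|c_{k+1}\|\big). \tag{2.4}$$

Our first assumption is MFCQ.

**Assumption 2.1.** The feasible set is nonempty, and $0$ is an interior point of $J(x)(X-x)$ for every feasible $x$.

**Lemma 2.1.** *Under Assumption 2.1, there are positive constants $\delta_1$ and $\kappa$ such that the following hold for all $x\in X$ with $\|c(x)\|\le\delta_1$.*

- **(i)** *There is a vector $p^N$ with $x+p^N\in X(x)$ and $\|p^N\|\le\kappa\|c(x)\|$.*
- **(ii)** *If $x'\in X(x)\cup\{x\}$ and $0\in q-J(x)^Ty+N_X(x')$, then $\|y\|\le\kappa\|q\|$.*

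**Proof.** The function $\min_{\|w\|=1}\max_{z\in X}w^TJ(x)(z-x)$ is continuous in $x$ and positive on the feasible set. For small $\delta_1$, it is at least $2\delta_1$ whenever $\|c(x)\|\le\delta_1$. Then $J(x)(X-x')$ contains the ball of radius $\delta_1$ about the origin for each $x'\in X(x)\cup\{x\}$.

Set $\kappa=\operatorname{diam}(X)/\delta_1$. We may assume that $c(x)\ne0$ in (i) and $y\ne0$ in (ii). For (i), choose $z\in X$ with $J(x)(z-x)=-\delta_1c(x)/\|c(x)\|$, and let $p^N=(\|c(x)\|/\delta_1)(z-x)$. For (ii), choose $z\in X$ with $J(x)(z-x')=\delta_1y/\|y\|$, and use $(q-J(x)^Ty)^T(z-x')\ge0$. ∎

The second assumption limits the growth of the multipliers in one step.

**Assumption 2.2.** There are positive constants $\delta_2$ and $\Gamma$ such that every step satisfying (2.2), with $\|c_k\|\le\delta_2$ and $\|c_{k+1}\|\le\delta_2$, has
$$\|y_{k+1}\|\le\Gamma+\|\pi_k\|/40.$$

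We call the constraints *curved* if there is a constant $C$ such that

$$\|x'-x\|\le C\big(\|c(x')\|^{1/2}+\|c(x)\|\big)\quad\text{for all } x\in X \text{ and } x'\in X(x). \tag{2.5}$$

**Lemma 2.2.** *Let Assumption 2.1 hold. Then Assumption 2.2 holds if each $c_i$ is convex or concave, or if the constraints are curved.*

**Proof.** We first show that $J(x')=J(x)$ whenever $x$ and $x'$ are feasible and $x'\in X(x)$. For curved constraints, (2.5) gives $x'=x$. If $c_i$ is convex or concave, the difference between $c_i$ and its linearization at $x$ has one sign. This difference vanishes at $x'$, so its gradient vanishes there also.

By compactness, there is a $\delta_2\le\delta_1$ such that $\|J_{k+1}-J_k\|\le1/(40\kappa)$ whenever $\|c_k\|,\|c_{k+1}\|\le\delta_2$. Now apply Lemma 2.1(ii) to (2.2). ∎

Any problem can be given curved constraints. Add a variable $\xi$, with bounds too wide to be active in any subproblem, and the redundant constraint

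$$\xi-\tfrac12\|x\|^2=0. \tag{2.6}$$

If $(x',\xi')$ satisfies the linearization at $(x,\xi)$, then the new constraint has the value $-\frac12\|x'-x\|^2$ there, and $\xi'-\xi=x^T(x'-x)-(\xi-\frac12\|x\|^2)$. This gives (2.5). The new constraint has a zero multiplier, and it preserves the KKT points, MFCQ and LICQ.

## 3. A Primal-Dual Merit Function

The primal-dual augmented Lagrangian of [9] is

$$\mathcal M(x,y\,;y_e,\mu)=f(x)-c(x)^Ty_e+\frac1{2\mu}\|c(x)\|^2+\frac1{2\mu}\|c(x)+\mu(y-y_e)\|^2 .$$

We use the case $y_e=0$, which is the primal-dual penalty function of Forsgren and Gill [6]. It is important that its penalty be weaker than that of the subproblem. Define

$$\mu_k=40/\rho_k,\qquad \mathcal M_k=\mathcal M(x_k,y_k\,;0,\mu_k),\qquad W_k=\|c_k\|^2/\mu_k+\mu_k\|y_k\|^2 .$$

The eigenvalues of the quadratic form $\frac12a^2+\frac12(a+b)^2$ are $(3\pm\sqrt5)/4$. Hence

$$f_k+\tfrac16W_k\le\mathcal M_k\le f_k+2W_k. \tag{3.1}$$

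We also need a measure of stationarity. Let Assumption 2.1 hold, and let $x\in X$ satisfy $\|c(x)\|\le\delta_1$. Let $\widehat x=x+\widehat p$ be the projection of $x-g(x)$ onto $X(x)$. Fix a multiplier $\lambda$ such that
$$0\in g(x)+\widehat p-J(x)^T\lambda+N_X(\widehat x).$$
Lemma 2.1(ii) gives $\|\lambda\|\le C$. Define $\chi(x)\ge0$ by
$$\chi(x)^2=-\big(g(x)-J(x)^T\lambda\big)^T\widehat p .$$
The right-hand side is bounded, and it is at least $\|\widehat p\|^2$ because $x\in X$. The definition and Taylor's theorem give

$$g(x)^T\widehat p=-\chi^2-\lambda^Tc(x),\qquad r(\widehat x,\lambda)\le C\chi,\qquad |\mathcal L(\widehat x,\lambda)-f(x)|\le C\big(\chi^2+\|c(x)\|\big). \tag{3.2}$$

In particular, any limit of points along which $\chi\to0$ is a KKT point.

The next result is the basis of all the convergence theorems. It uses the concave function $h_k(t)=\min(t,\rho_k^{-1/3}t^{2/3})$.

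**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. There are positive constants $\delta$, $\bar\rho$ and $\alpha$ with the following property. If*

$$\rho_0\ge\bar\rho,\qquad \rho_k\le\rho_{k+1}\le2\rho_k\ \text{ for all }k,\qquad \|c_0\|^2+\|\mu_0y_0\|^2\le\delta^2, \tag{3.3}$$

*then every subproblem of Algorithm 2.1 is feasible, $\|c_k\|\le\delta$ for all $k$, and*

$$W_{k+1}\le\tfrac14W_k+C, \tag{3.4}$$

$$\mathcal M_{k+1}\le\mathcal M_k-\alpha\big(h_k(\chi_k^2)+W_k\big)+C/\rho_k. \tag{3.5}$$

**Proof.** Take $\delta\le\min(\delta_1,\delta_2)$. We prove by induction that $\mu_kW_k\le\delta^2$, which holds for $k=0$ by (3.3). If it holds at $k$, then $\|c_k\|\le\delta$, and the subproblem is feasible by Lemma 2.1.

In (2.3), take $p=(1-t)p^N+t\widehat p$ with $0\le t\le1$. Then
$$g_k^Tp\le-t\chi_k^2+C\|c_k\|\quad\text{and}\quad\|p\|\le t\chi_k+\kappa\|c_k\|.$$
Also, $\beta\|y_k\|\|p\|^2\le\|y_k\|^2/\rho_k+\frac14\beta^2\rho_k\|p\|^4$. Thus, for a constant $C_1\ge1$ independent of $\delta$,

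$$F_k(x_{k+1})\le f_k+\frac{\|y_k\|^2}{\rho_k}-t\chi_k^2+C_1\big(t^2\chi_k^2+\rho_kt^4\chi_k^4\big)+C_1\big(\|c_k\|+\rho_k\|c_k\|^4\big).$$

For $t=\min\big(1,(\rho_k\chi_k^2)^{-1/3}\big)/(4C_1)$, the terms involving $t$ sum to at most $-h_k(\chi_k^2)/(8C_1)$. Choose $\delta$ so that $C_1\delta^2\le1/1600$. The last term is then at most $\rho_k\|c_k\|^2/800+C/\rho_k$. On the other hand,
$$F_k(x_{k+1})\ge f_{k+1}+\tfrac14\rho_k\|c_{k+1}\|^2-\|y_k\|^2/\rho_k.$$
Combining these bounds and substituting $\rho_k=40/\mu_k$ gives

$$f_{k+1}+\frac{10}{\mu_k}\|c_{k+1}\|^2\le f_k+\frac{W_k}{20}-\frac{h_k(\chi_k^2)}{8C_1}+\frac C{\rho_k}. \tag{3.6}$$

As $f$ is bounded on $X$, we have $\|c_{k+1}\|^2\le\delta^2/200+C\mu_k\le\delta^2$ for large $\bar\rho$. Assumption 2.2 therefore applies, and
$$\|y_{k+1}\|\le\Gamma+\|y_k\|/40+\|c_{k+1}\|/\mu_k.$$
Squaring this inequality and using $\mu_k/2\le\mu_{k+1}\le\mu_k$, we obtain
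$$W_{k+1}\le\frac5{\mu_k}\|c_{k+1}\|^2+\frac{W_k}{500}+\frac C{\rho_k}.$$
With (3.6), this yields
$$f_{k+1}+2W_{k+1}\le f_k+\frac{W_k}{15}-\frac{h_k(\chi_k^2)}{8C_1}+\frac C{\rho_k}.$$

Now (3.4) follows from the boundedness of $f$, and (3.5) follows from (3.1). Finally, (3.4) gives $\mu_{k+1}W_{k+1}\le\frac14\delta^2+C\mu_k\le\delta^2$, which completes the induction. ∎

We record three consequences. Since $W_0\le C\rho_0$, inequality (3.4) gives

$$W_k\le C\quad\text{for all } k\ge k_0=\lceil\log\rho_0\rceil. \tag{3.7}$$

Let $q_k=\chi_k^2+W_k+1/\rho_k$. The function $h_k$ is subadditive, and $h_k(q_k)=\rho_k^{-1/3}q_k^{2/3}$ because $q_k\ge1/\rho_k$. Thus (3.5) implies

$$\mathcal M_{k+1}\le\mathcal M_k-\alpha\rho_k^{-1/3}q_k^{2/3}+C/\rho_k. \tag{3.8}$$

Lastly, (3.1), (3.2) and the inequality $\|c_k\|\le W_k+\mu_k$ give

$$\|\widehat x_k-x_k\|+r(\widehat x_k,\lambda_k)\le Cq_k^{1/2},\qquad|\mathcal M_k-\mathcal L(\widehat x_k,\lambda_k)|\le Cq_k. \tag{3.9}$$

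## 4. Convergence from Nearly Feasible Points

The error $C/\rho_k$ in (3.8) dominates when $q_k$ is of order $1/\rho_k$ or less. In that range we use the ordinary Lagrangian to measure progress.

**Lemma 4.1.** *In the setting of Theorem 3.1, let $\Omega$ be a compact set of feasible points at which LICQ holds. There is a $\delta_3>0$ such that, if $k\ge k_0$, $\operatorname{dist}(x_k,\Omega)\le\delta_3$ and $s_k\le\delta_3$, then*

$$r_{k+1}\le Cs_k\big(r_k+s_k+\rho_k\|c_{k+1}\|\big), \tag{4.1}$$

$$\mathcal L_{k+1}+\tfrac12\rho_k\|c_{k+1}\|^2\le\mathcal L_k+Cr_k\|c_k\|+C(r_k+r_{k+1}+s_k)\|c_{k+1}\|. \tag{4.2}$$

**Proof.** By compactness, for small $\delta_3$ there is an index set $\mathcal F$, depending on $k$, with the following property. On a ball of fixed radius about $x_k$, the variables in $\mathcal F$ are free, and the $m$th singular value of the corresponding columns of $J$ is at least $1/C$.

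The vectors in $N_X(x_k)$ and $N_X(x_{k+1})$ vanish on $\mathcal F$. The $\mathcal F$-components of $g_j-J_j^Ty_j$ therefore have norm at most $r_j$ for $j=k,k+1$. This gives $\|y_j\|\le C(1+r_j)$ and, by subtraction,

$$\|y_{k+1}-y_k\|\le C(r_k+r_{k+1}+s_k). \tag{4.3}$$

Substitute (4.3) in (2.4). For small $\delta_3$, the term $Cs_kr_{k+1}$ is absorbed in the left-hand side, which proves (4.1).

Let $p$ be the least-length solution of $J_kp=-c_k$ supported on $\mathcal F$. Then $\|p\|\le C\|c_k\|$, so $x_k+p\in X(x_k)$ for small $\delta_3$. Moreover, $g_k^Tp\le-y_k^Tc_k+r_k\|p\|$. Since $\|c_k\|\le\min(r_k,C)$ and $\rho_k\|c_k\|^2\le C$, condition (2.3) gives
$$F_k(x_{k+1})\le\mathcal L_k+Cr_k\|c_k\|.$$
Inequality (4.2) follows from (4.3) and the identity
$$F_k(x_{k+1})=\mathcal L_{k+1}+(y_{k+1}-y_k)^Tc_{k+1}+\tfrac12\rho_k\|c_{k+1}\|^2. \qquad ∎$$

### 4.1. A fixed penalty parameter

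The following nondegeneracy condition allows saddle points and maximizers.

**Assumption 4.1.**

- **(i)** At every KKT pair $(x^*,y^*)$, LICQ holds, and $\|x-x^*\|+\|y-y^*\|\le Cr(x,y)$ for all nearby $(x,y)$ with $x\in X$.
- **(ii)** If $x'$ and $x''$ are distinct KKT points, then $f(x')\ne f(x'')$ or $J(x')(x''-x')\ne0$.

Under LICQ, the error bound in (i) follows from the second-order sufficient conditions. It also follows from strict complementarity and nonsingularity of the reduced Hessian (see [10, Chapter 1]). Part (ii) is automatic for curved constraints.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold. Suppose that $\rho_k\equiv\rho$ is sufficiently large and that the starting point satisfies (3.3). Then $(x_k,y_k)$ converges to a KKT pair, and the rate of convergence is Q-quadratic. For $0<\epsilon\le0.1$, the number of indices $k$ with $r_k>\epsilon$ is at most*
$$C\big(\rho^{1/3}+\log\log(1/\epsilon)\big).$$

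**Proof.** *Step 1: distance to the critical values.* The set of KKT pairs is nonempty, and it is compact by Lemma 2.1(ii). It is therefore finite by Assumption 4.1(i), and distinct pairs have distinct $x$-components. Let $\mathcal V$ be the set of their objective values.

Let $x\in X$, and let $y$ lie in a fixed bounded set. By compactness and the lower semicontinuity of $r$, the nearest KKT pair satisfies
$$e=\|x-x^*\|+\|y-y^*\|\le Cr,\qquad\text{where } r=r(x,y).$$
Taylor's theorem and the definition of the normal cone give
$$f(x^*)=\mathcal L(x^*,y)\ge\mathcal L(x,y)-re-Ce^2,$$
$$\mathcal L(x,y)\ge\mathcal L(x,y^*)-re\ge f(x^*)-re-Ce^2 .$$
Hence $|\mathcal L(x,y)-f(x^*)|\le Cr^2$. Applying this at $(\widehat x_k,\lambda_k)$ and using (3.9), we find KKT points $x_k^*$ such that

$$\|x_k-x_k^*\|\le Cq_k^{1/2},\qquad|\mathcal M_k-f(x_k^*)|\le Cq_k. \tag{4.4}$$

*Step 2: iterations away from the critical values.* Let $\omega_k=\operatorname{dist}(\mathcal M_k,\mathcal V)$, so that $\omega_k\le Cq_k$. By (3.8), there are positive constants $B$ and $\alpha'$ such that $\mathcal M_{k+1}\le\mathcal M_k+B/\rho$ for all $k$, and

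$$\mathcal M_{k+1}\le\mathcal M_k-\alpha'\rho^{-1/3}\omega_k^{2/3}\quad\text{if }\omega_k\ge B/\rho. \tag{4.5}$$

For $\bar f\in\mathcal V$, call $[\bar f-2B/\rho,\;\bar f+2B/\rho]$ a *band*. The bands are disjoint for large $\rho$. The merit function can increase only when $\omega_k<B/\rho$, and it then remains in the same band. Consequently, the indices for which $\mathcal M_k$ lies in a given band are consecutive, and the values of $\mathcal M_k$ outside the bands form a decreasing sequence.

For $t\ge2B/\rho$, the real numbers whose distance from $\mathcal V$ lies in $(t,2t]$ are covered by $2|\mathcal V|$ intervals of length $t$. By (4.5), at most $C(\rho t)^{1/3}$ indices have $\omega_k\in(t,2t]$. Also, $\omega_k\le C$ for $k\ge k_0$ by (3.7). Summing over $t=2^jB/\rho$, $j\ge1$, shows that at most $C\rho^{1/3}$ of the values $\mathcal M_k$ lie outside the bands.

If $\mathcal M_k$ and $\mathcal M_{k+1}$ lie in the same band, then (3.8) gives $q_k\le C/\rho$. Thus, after at most $C\rho^{1/3}$ indices are discarded, the remaining ones form at most $|\mathcal V|$ intervals of integers $k\ge k_0$. The last interval is infinite. On each interval $K$ there is an $\bar f\in\mathcal V$ such that

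$$|\mathcal M_k-\bar f|\le C/\rho,\qquad q_k\le C/\rho,\qquad\|c_k\|\le C/\rho,\qquad\|y_k\|\le C. \tag{4.6}$$

The last two bounds follow from $W_k\le q_k$.

*Step 3: each interval belongs to one KKT point.* For large $\rho$, (4.4) and (4.6) imply that $f(x_k^*)=\bar f$ on $K$. If $k,k+1\in K$, the equation $J_k(x_{k+1}-x_k)=-c_k$ gives
$$\|J(x_k^*)(x_{k+1}^*-x_k^*)\|\le C\rho^{-1/2}.$$
As there are finitely many KKT points, the left-hand side is zero for large $\rho$. By Assumption 4.1(ii), $x_k^*$ equals a fixed point $x^*$ on $K$. Let $y^*$ be its multiplier.

The steps within $K$ now satisfy $s_k\le C\rho^{-1/2}$, so Lemma 4.1 applies with $\Omega$ the set of KKT points. Also, (2.4) and (4.6) give $r_{k+1}\le C\rho^{-1/2}$. After the first index of $K$ is discarded, we have

$$e_k=\|x_k-x^*\|+\|y_k-y^*\|\le Cr_k\le C\rho^{-1/2},\qquad s_k\le C(r_k+r_{k+1}). \tag{4.7}$$

*Step 4: all but a bounded number of steps in $K$ contract.* From (4.1) and (4.7),
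$$r_{k+1}\le C(r_k+r_{k+1})\big(\rho^{-1/2}+\rho\|c_{k+1}\|\big).$$
There is therefore a constant $\tau>0$ such that, for large $\rho$, the inequality $\rho\|c_{k+1}\|\le\tau$ implies $r_{k+1}\le r_k/2$. Call a step *regular* if $\rho\|c_{k+1}\|\le\tau$. For a regular step we have $s_k\le Cr_k$, and (4.1) gives

$$r_{k+1}\le\min\big(\tfrac12r_k,\;C(r_k^2+\rho r_k^3)\big). \tag{4.8}$$

For every step within $K$, inequalities (4.2), (4.6) and (4.7) give

$$\mathcal L_{k+1}+\tfrac12\rho\|c_{k+1}\|^2\le\mathcal L_k+C(r_k+r_{k+1})/\rho. \tag{4.9}$$

Consider a finite initial segment of $K$ containing $\nu$ irregular steps. The residuals decrease geometrically between these steps, so their sum over the segment is at most $C(\nu+1)\rho^{-1/2}$. In addition, $|\mathcal L_k-\bar f|\le C/\rho$ by (3.1) and (4.6). Summing (4.9) and multiplying by $\rho$ yields
$$\tfrac12\tau^2\nu\le C+C(\nu+1)\rho^{-1/2}.$$
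Hence $\nu\le C$ for large $\rho$.

*Step 5: conclusion.* Each interval consists of a bounded number of runs of regular steps. Within a run, $w_k=\rho^{1/2}r_k$ satisfies $w_k\le C$ and, by (4.8), $w_{k+1}\le\min(w_k/2,Cw_k^2)$. Each run therefore contains at most $C\log\log(1/\epsilon)$ indices with $r_k>\epsilon$. This proves the stated count.

The last run is infinite, so $e_k\to0$. Once $\rho s_k\le1$, (2.4) and (4.7) give $e_{k+1}\le C(e_k+e_{k+1})^2$. Thus $e_{k+1}\le Ce_k^2$ for all large $k$. ∎

Suppose, in addition, that each $x_{k+1}$ is a local minimizer of its subproblem. Then
$$p^TH(x_{k+1},\pi_k)p\ge-\rho L^2s_k^2\|p\|^2$$
for all $p$ that satisfy $J_kp=0$ and are supported on the free variables of $x_{k+1}$. By LICQ we may pass to the limit, so the reduced Hessian at $x^*$ is positive semidefinite. If it is nonsingular and strict complementarity holds, then $x^*$ is a strict local minimizer.

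### 4.2. Degenerate problems

Without Assumption 4.1, every large fixed $\rho$ may fail (see Section 6.3). Convergence is restored by increasing $\rho_k$ according to a schedule fixed in advance.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 and condition (3.3) hold. Suppose that $\rho_k\to\infty$ and $\sum_k\rho_k^{-1/3}=\infty$.*

- **(i)** *We have $c_k\to0$, and some limit point of $\{x_k\}$ is a KKT point.*
- **(ii)** *If the constraints are curved and $\sum_k1/\rho_k<\infty$, then every limit point is a KKT point.*
- **(iii)** *If the constraints are curved, $f$ and $c$ are real analytic, and $\rho_k=(k+j)^3$ for a fixed large $j$, then $\{x_k\}$ converges to a KKT point.*

**Proof.** (i) By (3.7), $\|c_k\|^2\le\mu_kW_k\to0$. If $q_k$ were bounded away from zero, (3.8) would give $\mathcal M_k\to-\infty$, contrary to (3.1). Hence $\liminf q_k=0$, and so $\liminf\chi_k=0$.

(ii) By (3.5) and (3.8), the sequence $\mathcal M_k$ converges, and both $\sum W_k$ and $\sum\rho_k^{-1/3}q_k^{2/3}$ are finite. For $k\ge k_0$, (2.5) and Young's inequality give
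$$s_k\le C\big((W_{k+1}/\rho_k)^{1/4}+\rho_k^{-1/2}\big)\le C\big(W_{k+1}+\rho_k^{-1/3}\big).$$
For each $\epsilon>0$, the steps with $\chi_k\ge\epsilon$ therefore have finite total length.

If a limit point were not a KKT point, $\chi$ would be bounded away from zero on a ball about it. The iterates would enter the concentric ball of half the radius infinitely often, and by (i) they would leave the full ball infinitely often. This requires infinite length, a contradiction.

(iii) We adapt the standard finite-length argument (see, e.g., [1]) and use the following result [3, Theorem 3.1]. If $\Phi$ is subanalytic, has a closed domain and is continuous on that domain, then near each critical point $\bar z$ there are constants $C$ and $\theta<1$ such that
$$|\Phi(z)-\Phi(\bar z)|^\theta\le C\operatorname{dist}(0,\partial\Phi(z)).$$

Let $\Phi$ equal $\mathcal L$ on $X\times\mathbb R^m$ and $+\infty$ elsewhere. Its critical points are the KKT pairs, which form a compact set. A finite covering gives a finite set $\mathcal V$ and a $\theta\in[\frac12,1)$ such that $\operatorname{dist}(\mathcal L(x,y),\mathcal V)^\theta\le Cr(x,y)$ for $x\in X$ and bounded $y$. By (3.9) and (i), the limit $\bar f$ of $\mathcal M_k$ lies in $\mathcal V$, and
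$$|\mathcal M_k-\bar f|^\theta\le Cq_k^{1/2}\quad\text{for large }k.$$

Let $C_2$ be the larger of the constants $C$ in (3.5) and (3.8), and define
$$E_k=\mathcal M_k-\bar f+C_2\sum_{i\ge k}1/\rho_i,\qquad D_k=E_k-E_{k+1},\qquad\sigma_k=(D_k/\rho_k)^{1/4}.$$
Then $D_k\ge\alpha\max(W_k,\rho_k^{-1/3}q_k^{2/3})>0$. It follows that $E_k$ decreases to zero, $q_k^{1/2}\le CD_k/\sigma_k$, and $\|c_k\|\le C\sigma_k^2$. For large $k$ there are two cases.

If $E_k\le2|\mathcal M_k-\bar f|$, then $E_k^\theta\le CD_k/\sigma_k$, and so
$$\sigma_k\le CD_kE_k^{-\theta}\le C\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big).$$
Otherwise, $E_k\le2C_2\sum_{i\ge k}1/\rho_i\le Ck^{-2}$, and so $\sigma_k\le Ck^{-5/4}$.

Thus $\sum\sigma_k<\infty$. By (2.5), $s_k\le C(\sigma_{k+1}+\sigma_k^2)$, so $\{x_k\}$ converges. Its limit is a KKT point by (i). ∎

The next result determines the accuracy that a fixed penalty parameter guarantees when no second-order condition is assumed.

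**Theorem 4.3.** *Suppose that the feasible set is nonempty, LICQ holds at every feasible point, and the constraints are curved. If $\rho_k\equiv\rho$ is sufficiently large and (3.3) holds, then $r_k\le C\rho^{-2}$ for some $k\le C\rho^3$. In particular, for small $\epsilon$, a suitable $\rho$ of order $\epsilon^{-1/2}$ gives $r_k\le\epsilon$ within $O(\epsilon^{-3/2})$ iterations.*

**Proof.** LICQ implies Assumption 2.1, and Lemma 2.2 gives Assumption 2.2. For $k\ge k_0$, (3.7) and (2.5) imply that
$$\|c_k\|\le C\rho^{-1/2},\qquad r_k\le C\rho^{1/2},\qquad|\mathcal L_k|\le C,\qquad s_k\le C\rho^{-1/4}.$$
Lemma 4.1 therefore applies with $\Omega$ the feasible set, and

$$r_{k+1}\le C\big(s_kr_k+s_k^2+\rho s_k^3\big)\le C\rho^{-1/4}\big(r_k+\rho s_k^2\big). \tag{4.10}$$

Let $N=3\lceil\rho^3\rceil$, and let all sums run over $k_0\le k<k_0+N$. Define $S^2=\sum s_k^4$ and $R^2=r_{k_0}^2+\sum r_{k+1}^2$. Inequality (4.10) gives $R\le r_{k_0}+C\rho^{-1/4}(R+\rho S)$, and hence
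$$R\le C\big(\rho^{1/2}+\rho^{3/4}S\big).$$

By (2.5), $\rho S^2\le C+C\rho\sum\|c_{k+1}\|^2$. Now sum (4.2), using $\|c_{k+1}\|\le Cs_k^2$ and $r_{k_0}\|c_{k_0}\|\le C$. Hölder's inequality gives
$$\rho S^2\le C\Big(1+RS+\sum s_k^3\Big)\le C\big(1+RS+N^{1/4}S^{3/2}\big).$$
The quantity $Z=\rho S^2$ thus satisfies
$$Z\le C\big(1+Z^{1/2}+\rho^{-1/4}Z+Z^{3/4}\big),$$
so $Z\le C$ for large $\rho$.

Divide the $N$ steps into consecutive triples. In some triple, all three steps satisfy $s_k\le C/\rho$, and therefore $r_{k+1}\le C(r_k/\rho+\rho^{-2})$. Three applications of this inequality reduce the bound on the residual from $C\rho^{1/2}$ to $C\rho^{-2}$. ∎

The exponent $3/2$ is that of cubic regularization for unconstrained problems [12] and of its recent extension to equality constraints [5]. The bounds are not directly comparable, because each of our iterations solves a nonlinear subproblem.

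## 5. Globalization by Bounding the Multipliers

The bounds $\|y\|_\infty\le\gamma$ may be imposed on the multipliers by writing (NP) in the well-known *elastic form* (see, e.g., [8]):

$$\text{(EP)}\qquad\begin{array}{ll}\underset{x,v,w}{\text{minimize}}&f(x)+\gamma\sum_{i=1}^m(v_i+w_i)\\[2pt] \text{subject to}&c(x)+v-w=0,\quad x\in X,\quad0\le v_i,w_i\le U.\end{array}$$

Here $\gamma>0$, and $U$ exceeds $\|c(x)+J(x)(x'-x)\|_\infty$ for all $x,x'\in X$. The bound $U$ serves only to make (EP) an instance of (NP). After $v$ and $w$ are eliminated, the subproblem of Algorithm 2.1 for (EP) becomes

$$\underset{x\in X}{\text{minimize}}\;\;f(x)-y_k^Td_k(x)+\tfrac12\rho_k\|d_k(x)\|^2+\gamma\|c(x_k)+J(x_k)(x-x_k)\|_1. \tag{5.1}$$

This differs from the subproblems of [7, 9] in two respects. The quadratic term penalizes $d_k$ rather than $c$, and the elastic weight never changes.

**Lemma 5.1.** *Problem (EP) satisfies Assumptions 2.1 and 2.2, and every step has $\|y_{k+1}\|_\infty\le\gamma$. With $Y=[-\gamma,\gamma]^m$, the KKT pairs of (EP) are given by*

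$$0\in g(x)-J(x)^Ty+N_X(x),\qquad0\in c(x)+N_Y(y), \tag{5.2}$$

*together with $v=\max(-c(x),0)$ and $w=\max(c(x),0)$.*

**Proof.** At a feasible point, $|v_i-w_i|<U$. Each difference $v_i-w_i$ can therefore be changed in both directions, which proves Assumption 2.1.

In (2.2), the reduced costs of $v_i$ and $w_i$ are $\gamma-[y_{k+1}]_i$ and $\gamma+[y_{k+1}]_i$. If $|[y_{k+1}]_i|>\gamma$, then one of these variables equals $U$ and the other is zero. This contradicts the choice of $U$, so Assumption 2.2 holds.

The same argument gives $y\in Y$ at a KKT pair. Moreover, $v_i>0$ forces $y_i=\gamma$, and $w_i>0$ forces $y_i=-\gamma$. These conditions are equivalent to the stated ones. ∎

Conditions (5.2) say that $x$ is a stationary point on $X$ of the penalty function $f+\gamma\|c\|_1$. Every $x_0\in X$ extends to a feasible point of (EP) by the formulas for $v$ and $w$ in the lemma, and we always start from this extension.

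**Theorem 5.1.** *Let $f$ and $c$ be twice-continuously differentiable, and let $\gamma>0$.*

- **(i)** *Suppose that (EP) satisfies Assumption 4.1. There is a $\bar\rho$ such that, for every fixed $\rho\ge\bar\rho$, every $x_0\in X$ and every $y_0\in Y$, Algorithm 2.1 applied to (EP) converges Q-quadratically to a solution of (5.2). For $0<\epsilon\le0.1$, at most $C(\rho^{1/3}+\log\log(1/\epsilon))$ iterates have a residual for (EP) greater than $\epsilon$.*
- **(ii)** *For almost every $(a,b)\in\mathbb R^n\times\mathbb R^m$, the elastic form of the problem with data $f(x)-a^Tx$ and $c(x)-b$ satisfies Assumption 4.1. For such data, if the subproblem solutions are local minimizers, then the limit in (i) is a strict local minimizer of (EP).*
- **(iii)** *Suppose that no $x\in X$ and $y\ne0$ satisfy both $J(x)^Ty\in N_X(x)$ and $y^Tc(x)\le0$. Then, for all large $\gamma$, every solution of (5.2) is a KKT pair of (NP), and Assumption 4.1 for (NP) implies Assumption 4.1 for (EP).*

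**Proof.** (i) The starting point is feasible for (EP), and $\|\mu_0y_0\|\le40\gamma\sqrt m/\rho$. Thus (3.3) holds for large $\rho$, and the result follows from Lemma 5.1 and Theorem 4.1.

(ii) The argument is of the type introduced by Spingarn and Rockafellar [16]. Let $z=(x,y)$ and $G(z)=(g(x)-J(x)^Ty,\;c(x))$. For the perturbed data, (5.2) reads
$$(a,b)\in G(z)+N_{X\times Y}(z).$$

A face of $X\times Y$ fixes the components of $z$ in some index set $I$. For each face, consider the map $\Psi(z,\zeta)=G(z)+\zeta$, where $z$ lies in the affine hull of the face and $\zeta$ is supported on $I$. This is a continuously differentiable map between spaces of dimension $n+m$. Its critical values have measure zero by Sard's theorem, and so do the images of the hyperplanes $\zeta_i=0$, $i\in I$.

Let $(a,b)$ avoid these null sets for every face. Given a solution $z$, take the face that contains it in its relative interior. The conditions $\zeta_i\ne0$ imply strict complementarity for (EP). They also imply that each constraint with $|y_i|=\gamma$ has a free elastic variable. Let $\mathcal F$ index the free components of $x$, and let $\mathcal E=\{i:|y_i|<\gamma\}$. Regularity of $\Psi$ says that
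$$\begin{pmatrix}H_{\mathcal F\mathcal F}&-J_{\mathcal E\mathcal F}^T\\J_{\mathcal E\mathcal F}&0\end{pmatrix}$$
is nonsingular. Hence (EP) satisfies LICQ at this point and has a nonsingular reduced Hessian. This gives Assumption 4.1(i).

The regular points of the maps $\Psi$ are covered by countably many open sets on which $\Psi$ is a diffeomorphism. Each defines a continuously differentiable branch $z(a,b)$. Along a branch, the function
$$\psi(a,b)=f(x)-a^Tx-y^T(c(x)-b)$$
has gradient $(-x,y)$, because $\zeta$ is supported on the fixed components of $z$. At a KKT pair, $\psi$ equals the objective value of (EP). For any two branches, the set on which the values of $\psi$ agree but the values of $x$ differ is a hypersurface, and so has measure zero. Thus, for almost every $(a,b)$, distinct KKT points have distinct objective values. This gives Assumption 4.1(ii). The last assertion follows from the remark after Theorem 4.1.

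(iii) Solutions of (5.2) satisfy $y^Tc(x)\le0$. Suppose that there were solutions with $\|y\|_\infty=\gamma$ for arbitrarily large $\gamma$. Dividing by $\gamma$ and passing to a limit would contradict the hypothesis. For large $\gamma$, every solution therefore has $\|y\|_\infty<\gamma$, and hence $c(x)=v=w=0$.

At such points, LICQ and Assumption 4.1(ii) are the same for the two problems. Nearby, the two residuals agree when $v=w=0$. If some $v_i$ or $w_i$ is positive, then its reduced cost keeps the residual of (EP) bounded away from zero. The error bound therefore carries over. ∎

In case (iii), a convergent sequence eventually has $\|y_{k+1}\|_\infty<\gamma$. The elastic variables then vanish, and the iterates satisfy the original MINOS conditions (2.2) for (NP).

**Choosing the penalty parameter.** The threshold $\bar\rho$ need not be known. Require also that the objective of (5.1) be no larger at $x_{k+1}$ than at $x_k$. Since $y_k\in Y$, this gives $\rho_k\|d_k(x_{k+1})\|^2\le C$. Start with $\rho=1$, keep each value of $\rho$ for $\rho$ iterations, and then double it. Condition (3.3) holds at the start of every sufficiently late block, so the count of Theorem 4.1 applies within that block. Under Assumption 4.1, a residual $\epsilon$ is therefore reached in a total of $O(\log\log(1/\epsilon))$ iterations.

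**Analytic problems.** Suppose that $f$ and $c$ are real analytic, and append (2.6) to (EP), using all the variables $(x,v,w)$. Theorem 4.2(iii) then applies for every $x_0\in X$, with $y_0=0$ and $\rho_k=(k+j)^3$ for large $j$. The whole sequence converges to a stationary point of $f+\gamma\|c\|_1$. No constraint qualification or nondegeneracy condition is imposed on (NP).

## 6. Counterexamples

### 6.1. A convex problem on which every penalty parameter fails

When there are no degrees of freedom, the MINOS iteration reduces to Newton's method for $c(x)=0$, which can cycle. The next result shows that cycling also occurs for convex inequality constraints. In this case all the linearizations are feasible, the Jacobian (including the slack columns) always has full rank, and each subproblem has a unique solution.

**Theorem 6.1.** *There is a problem in two variables, with a strongly convex quadratic objective and two smooth convex inequality constraints, whose slack formulation satisfies Assumptions 2.1, 2.2 and 4.1 and has the following property. For $y_0=0$, an open set of points $x_0$, and every sequence $\rho_k\ge0$, the iterates of Algorithm 2.1 alternate between two infeasible points.*

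**Proof.** Write $x=(t,v)$. Let $\eta$ be a smooth convex function with $\eta(s)=|s|$ for $|s|\ge1$. Define
$$\ell_1=1-t-8v,\qquad\ell_2=2+2t-v,$$
$$\phi_1=\tfrac12\big(\ell_1+\ell_2+\eta(\ell_1-\ell_2)\big),\qquad\phi_2(t,v)=\phi_1(-t,v).$$
The problem is
$$\text{minimize}\;\;\tfrac12t^2+\tfrac12(v+2)^2\quad\text{subject to}\quad\phi_1\le0,\quad\phi_2\le0,\quad|t|\le3,\quad|v|\le3.$$
Its slack formulation has $c_i=-\phi_i-z_i$ and $z_i\ge0$, with upper bounds on $z_i$ too large to be active.

The point $(0,\frac52)$ is strictly feasible, and each $c_i$ is concave. The unique KKT point is $(0,2)$, with multiplier $(2,2)$. It satisfies LICQ and the second-order sufficient conditions. The three assumptions therefore hold.

Let $x^-=(-1,0)$ and $x^+=(1,0)$. Then
$$(\phi_1,\phi_2)=\begin{cases}(1-t-8v,\;\;2-2t-v)&\text{near }x^-,\\(2+2t-v,\;\;1+t-8v)&\text{near }x^+.\end{cases}$$
Suppose that $x_k$ is near $x^-$ and that $y_k$ belongs to the convex cone
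$$Q=\{y\ge0:11[y]_1\ge17[y]_2\}.$$
Both linearized inequalities are active at $x^+$, where $(\phi_1,\phi_2)=(4,2)\in Q$. Hence $\pi=y_k+\rho_k(4,2)$ lies in $Q$. At $x^+$, condition (2.2) requires $y_{k+1}\ge0$ and
$$\begin{pmatrix}1&2\\8&1\end{pmatrix}y_{k+1}=\begin{pmatrix}1\\2\end{pmatrix}+\begin{pmatrix}3&3\\7&-7\end{pmatrix}\pi .$$
The solution is
$$y_{k+1}=\frac1{15}\begin{pmatrix}11\pi_1-17\pi_2+3\\17\pi_1+31\pi_2+6\end{pmatrix},$$
which is positive because $\pi\in Q$.

Each component of $-d_k$ is convex and nonnegative, and $y_k\ge0$. The subproblem is therefore strongly convex in $x$, and $x^+$ is its only stationary point. Moreover,
$$11[y_{k+1}]_2-17[y_{k+1}]_1=42\pi_2+1>0,$$
so $y_{k+1}$, with its components exchanged, lies in $Q$. The problem is invariant under reflecting $t$ and exchanging the constraints. Thus $x_{k+2}=x^-$ and $y_{k+2}\in Q$. Since $0\in Q$, the result follows by induction. ∎

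### 6.2. Growth of the multipliers

Assumption 2.2 cannot be omitted from Theorem 4.1. Choose a smooth function $b$ with $b(0)=-2$, $b(1)=-\frac12$ and $\int_0^1b=\log3$, such that
$$1+tb(t)>0\quad\text{and}\quad1-(1-t)b(t)>0\quad\text{on }[0,1].$$
To see that one exists, note that the conditions other than the integral define a convex set of functions. This set contains $-2/(1+3t)$, whose integral is negative. It also contains functions with arbitrarily large integrals, because $\int_0^1dt/(1-t)=\infty$.

Let $a(t)=\exp\int_0^tb$, and consider
$$\text{minimize}\;\;(t-\tfrac12)^2\quad\text{subject to}\quad a(t)v=0,\quad0\le t\le1,\quad|v|\le1.$$
LICQ holds at every feasible point, and the unique KKT point satisfies Assumption 4.1. Start at $t_0=0$, $v_0=\rho^{-1/2}$ and $y_0=A\rho^{1/2}$, where $A$ is a large constant. Condition (3.3) holds for all large $\rho$.

We claim that $t_k$ alternates between $0$ and $1$, that $v_k/v_0$ cycles through $1,2,-1,-2$, and that $y_k$ has the sign of $v_{k+1}$, with $|y_k|\ge A\rho^{1/2}$.

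The linearized constraint is $v=-b(t_k)v_k(t-t_k)$. As $t$ moves along it from $t_k$ to the opposite endpoint, $c$ has the sign of $y_k$. By the inequalities for $b$, the value $|c|$ increases from zero at a rate of at least $\rho^{-1/2}/C$, and it never exceeds $6\rho^{-1/2}$. The derivative of $F_k$ in this direction is therefore at most $1-(A-6)/C<0$. Hence the opposite endpoint is the only stationary point of the subproblem.

Condition (2.2) gives $y_{k+1}=(1-a(t_{k+1})/a(t_k))\pi_k$. This is $-2\pi_k$ for even $k$ and $\frac23\pi_k$ for odd $k$, which yields the required signs. For even $k$,
$$|y_{k+1}|\ge2|y_k|-12\rho^{1/2},\qquad|y_{k+2}|\ge\tfrac43|y_k|-12\rho^{1/2}.$$
For $A>36$ this completes the induction. The iterates cycle, and the multipliers diverge.

### 6.3. Sharpness of the dependence on the penalty parameter

Let $c(t,v)=v-\frac12t^2$, with $|t|\le1$ and $|v|\le2$. This constraint is curved and satisfies LICQ at every feasible point. On its linearization at $x_k$, the variable $v$ is free and $c=-\frac12(t-t_k)^2$.

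**The exponent $1/3$.** Take $f=t$, $x_0=(0,0)$ and $y_0=0$. The only KKT point has $t=-1$, and it satisfies Assumption 4.1. The iterates satisfy $y_k=0$ and
$$t_{k+1}=\max\big(-1,\;t_k-(2/\rho_k)^{1/3}\big).$$
The elastic form gives the same iterates. With a fixed $\rho$, at least $(\rho/2)^{1/3}$ of them have $r_k\ge1$, so the exponent in Theorems 4.1 and 5.1 is sharp. If $\sum\rho_k^{-1/3}<\infty$, then every sufficiently late tail of the schedule gives convergence to a point that is not a KKT point.

**The accuracy $\rho^{-2}$.** Take $f=t^4+t\,c(t,v)$, and solve the subproblems globally. The only KKT point is the minimizer $(0,0)$. Condition (2.2) gives $y_k=t_k$ for $k\ge1$. With $\rho=\rho_k$, the subproblem objective is then
$$F_k(t)=t^4+\rho^{-3}\psi\big(\rho(t-t_k)\big),\qquad\psi(\sigma)=\tfrac18\sigma^4-\tfrac12\sigma^3 .$$

Suppose that $\rho$ is large and $t_{k+1}=t_k+\sigma/\rho$ with $|\sigma|\le\frac12$. The sign of $F_k'$ excludes $t_{k+1}=\pm1$. Hence $4t_{k+1}^3=-\rho^{-2}\psi'(\sigma)$, and $t_{k+1}=O(\rho^{-2/3})$. It follows that
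$$\rho^3\big(F_k(t_k+3/\rho)-F_k(t_{k+1})\big)=\psi(3)-\psi(\sigma)-\psi'(\sigma)(3-\sigma)+O(\rho^{-1/3}).$$
The right-hand side is at most $-\frac{27}8+\frac9{128}+\frac{49}{32}+O(\rho^{-1/3})<0$, which contradicts the minimality of $t_{k+1}$.

Therefore $r_{k+1}\ge|c_{k+1}|>1/(8\rho_k^2)$ for all $k\ge1$. The accuracy in Theorem 4.3 cannot be improved, and the condition $\rho_k\to\infty$ cannot be removed from Theorem 4.2.

## 7. Conclusion

The penalty term in MINOS does not force convergence from arbitrary starting points, even for convex programs. Near the feasible set, under MFCQ, a growth condition on the multipliers and a Cauchy decrease condition, it does make each full step decrease a primal-dual augmented Lagrangian, up to an error $O(1/\rho)$. Bounding the multipliers by elastic variables supplies the first two conditions and makes every starting point feasible. For nondegenerate problems in elastic form, and hence for almost all linear perturbations of any smooth problem with finite bounds, the iteration then converges globally and quadratically with one fixed penalty parameter. Bounds on the work within the subproblems, and the effect of terminating them early, remain to be studied.
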